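# Proximal Point Algorithm with a Slowly Vanishing Term in Hilbert Spaces. Exact Conditions on the Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi_0$ be closed convex and $\Phi_1$ continuous convex on a Hilbert space, both bounded below, and let the set $S_1$ of minimizers of $\Phi_1$ over $S_0=\operatorname{argmin}\Phi_0$ be nonempty. We study the iteration $x_{n+1}=\operatorname{prox}_{\lambda_n(\Phi_0+\varepsilon_n\Phi_1)}(x_n)$, with steps bounded away from $0$ and $+\infty$ and a nonsummable control $\varepsilon_n\downarrow0$. Cabot proved that in finite dimension its bounded sequences approach $S_1$. We determine exactly which controls allow one to drop finite dimensionality, and which allow one to drop boundedness as well. Put $L=\varepsilon_m+\dots+\varepsilon_n$ and $B=(n-m+1)\varepsilon_n$. Each of the following properties holds for all problems if and only if the stated limit holds whenever $L\to\infty$:

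1. bounded sequences have all their weak cluster points in $S_1$: $B\to\infty$;
2. all sequences have all their weak cluster points in $S_1$: $B/\sqrt L\to\infty$;
3. all sequences satisfy $\limsup\Phi_1(x_n)\le\min_{S_0}\Phi_1$: $B/L\to1$.

For $\varepsilon_n=(\log n)^\gamma/n$, the first property requires $\gamma>0$ and the second $\gamma>1$. The results on cluster points allow summable errors. For doubling controls, and under a weakened form of Cabot's growth condition on the lower levels, the same criteria govern hierarchical minimization with any finite number of levels.

**Key words.** proximal point method, hierarchical optimization, slow control, weak cluster points.

**AMS subject classifications.** 65K10, 90C25, 49M37.

## 1. Introduction

Let $H$ be a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We wish to minimize a convex function $\Phi_1$ over the set $S_0$ of minimizers of another convex function $\Phi_0$, and we write $S_1=\operatorname{argmin}_{S_0}\Phi_1$. By discretizing the system $\dot x+\nabla\Phi_0(x)+\varepsilon(t)\nabla\Phi_1(x)=0$, Cabot [7] obtained the algorithm

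$$(A_1)\qquad -(x_{n+1}-x_n)/\lambda_n\in\partial_{\eta_n}(\Phi_0+\varepsilon_n\Phi_1)(x_{n+1}),$$

where $\partial_\eta$ is the $\eta$-approximate subdifferential. His main result [7, Theorem 3.1] concerns *slow* controls, those with $\varepsilon_n\downarrow0$ and $\sum\varepsilon_n=\infty$. Under the standing hypotheses of Section 2, if $H$ is finite dimensional and $(x_n)$ is bounded, then $d(x_n,S_1)\to0$ and $\Phi_1(x_n)\to\min_{S_0}\Phi_1$. The proof rests on compactness.

Explicit and proximal-gradient variants were later studied by Solodov [15], Latafat, Themelis, Villa and Patrinos [11], and Shtern and Taiwo [14], in finite dimension and with $S_1$ bounded. In infinite dimension, norm convergence already fails for $\Phi_1=0$ (Güler [10]), so one looks at weak cluster points. The results known to us then use additional structure. This may be strong convexity, as in Tikhonov regularization [8], or a summability condition linking $(\varepsilon_n)$ to the growth of $\Phi_0$. For the latter, see Attouch and Czarnecki [3], Peypouquet [12], Attouch, Cabot and Czarnecki [2], and Boţ, Chenchene, Csetnek and Hulett [5]. Without such structure, the available guarantees typically concern averages or best iterates [5, 6].

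We work with the iterates themselves and assume no compactness, coercivity, growth condition or strong convexity. Theorems 3.2 and 3.3 give a necessary and sufficient condition on a slow control for each of the three properties listed in the abstract. In particular:

- for $\varepsilon_n=n^{-\delta}$ with $0<\delta<1$, every weak cluster point of every sequence generated by $(A_1)$ lies in $S_1$;
- for $\varepsilon_n=1/n$, a bounded sequence may have a weak cluster point outside $S_1$, even when $S_1$ is a singleton and $\Phi_1$ is coercive.

We make no claim of convergence of the whole sequence when $S_1$ has several points.

Two estimates replace compactness. The first compares the energy with the remaining length of the path. The second compares an iterate with a later iterate at which $\Phi_1$ is smallest, so that the losses caused by the variation of $\varepsilon_n$ telescope. Both are substitutes for the classical fact that proximal iterates of a fixed function have nonincreasing speed [10]. Comparison with later iterates is a familiar device in the analysis of subgradient methods [13].

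Section 2 contains the general estimates. Section 3 treats $(A_1)$. Section 4 treats Cabot's algorithm $(A_N)$ for $N$ nested levels, under a doubling condition on the control and a growth condition on the lower levels.

## 2. General results

### 2.1. Algorithm $(A_N)$. Reduction to exact sequences

Fix $N\ge1$ and exponents $0=q_0<q_1=1<q_2<\dots<q_N$. The algorithm is

$$(A_N)\qquad -(x_{n+1}-x_n)/\lambda_n\in\partial_{\eta_n}\Big(\sum_{j=0}^N\varepsilon_n^{q_j}\Phi_j\Big)(x_{n+1}),\qquad x_0\in\operatorname{dom}\Phi_0 .$$

The following hypotheses are in force throughout.

- $(H_\Phi)$ The function $\Phi_0:H\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and $\Phi_1,\dots,\Phi_N:H\to\mathbb R$ are continuous and convex. All are bounded below. The sets $S_0=\operatorname{argmin}\Phi_0$ and $S_j=\operatorname{argmin}_{S_{j-1}}\Phi_j$ are nonempty.
- $(H_\varepsilon)$ The sequence $(\varepsilon_n)$ is positive, nonincreasing and tends to $0$.
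- $(H_\lambda)$ $0<\underline\lambda\le\lambda_n\le\overline\lambda<\infty$.
- $(H_\eta)$ $\eta_n\ge0$ and $\sum\eta_n<\infty$.

A sequence is *exact* if $\eta_n\equiv0$. A weak cluster point is the weak limit of a subsequence. We write $[t]_\pm=\max(\pm t,0)$.

Fix $z\in S_N$ and put $\varphi_j=\Phi_j-\Phi_j(z)$. Choose $M>0$ with $\varphi_j\ge-M$ for all $j$. Set

$$F_k=\sum_{j=0}^N\varepsilon_k^{q_j}\varphi_j,\qquad E_k=F_k(x_{k+1}),\qquad v_k=(x_k-x_{k+1})/\lambda_k .$$

Then $\varphi_0\ge0$, $F_k(z)=0$ and $v_k\in\partial_{\eta_k}F_k(x_{k+1})$.

**Proposition 2.1.** *Let $(x_n)$ be generated by $(A_N)$.*

(i) *$\Phi_0(x_n)\to\min\Phi_0$. Hence every weak cluster point lies in $S_0$.*

(ii) *If $(x_n^m)_{n\ge m}$ is the exact sequence with $x^m_m=x_m$, then $|x_n-x_n^m|^2\le2\overline\lambda\sum_{k\ge m}\eta_k$ for all $n\ge m$.*

*Proof.* (i) We adapt [7, Proposition 2.1]. Put $e_k=E_k+M\sum_{j\ge1}\varepsilon_k^{q_j}\ge\varphi_0(x_{k+1})$. The functions $\varphi_0+\sum_{j\ge1}\varepsilon_k^{q_j}(\varphi_j+M)$ are nonincreasing in $k$, and $E_k\le F_k(x_k)+\eta_k$. Thus $0\le e_k\le e_{k-1}+\eta_k$, and $(e_k)$ converges. The subgradient inequality at $z$ gives

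$$|x_{k+1}-z|^2+2\lambda_kE_k\le|x_k-z|^2+2\lambda_k\eta_k .$$

Summing, we get $\sum_{k\le n}\lambda_ke_k=o(n)$, so $e_k\to0$.

(ii) Put $d_k=x_k-x_k^m$. Adding the subgradient inequalities of the two sequences gives $\langle d_k-d_{k+1},d_{k+1}\rangle\ge-\lambda_k\eta_k$. Hence $|d_{k+1}|^2\le|d_k|^2+2\lambda_k\eta_k$. ∎

Part (ii) is an instance of the standard comparison between orbits and almost-orbits; see [1].

### 2.2. Energy estimates

Let $(x_k)$ be exact, and put $\delta_k=|x_{k+1}-x_k|$ and $s_k=|v_k|$. The subgradient inequality gives

$$F_k(x_{k+1})-F_k(y)\le s_k|x_{k+1}-y|\quad\text{for all }y\in H,\tag{2.1}$$

$$E_k+s_k\delta_k\le F_k(x_k),\qquad\delta_k\ge\lambda_ks_k,\tag{2.2}$$

$$|x_{k+1}-z|^2+2\lambda_kE_k\le|x_k-z|^2 .\tag{2.3}$$

For $l\ge1$, put $\Delta_l=[F_l(x_l)-F_{l-1}(x_l)]_+$.

**Lemma 2.2.** *Let $k\le n$ and $D\ge\max(1,|x_{n+1}-z|)$. Then*

$$E_k\ge E_n+\sum_{l=k+1}^n(s_l\delta_l-\Delta_l),\tag{2.4}$$

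$$s_k\ge\frac{E_n}{D}-\sum_{l=k+1}^n\frac{\Delta_l}{\max(1,|x_l-z|)} .\tag{2.5}$$

*Proof.* By (2.2), $E_{l-1}+\Delta_l\ge E_l+s_l\delta_l$, which gives (2.4).

Put $R_l=D+\sum_{i=l+1}^n\delta_i\ge\max(1,|x_{l+1}-z|)$. By (2.1) with $y=z$, we have $s_l\ge E_l/R_l$. Therefore

$$E_{l-1}+\Delta_l\ge E_l(1+\delta_l/R_l)=E_lR_{l-1}/R_l .$$

Divide by $R_{l-1}$ and sum over $k<l\le n$. Since $s_k\ge E_k/R_k$, this gives (2.5). ∎

**Lemma 2.3.** *Let $N=1$ and $k<i$. Let $y\in\operatorname{dom}\Phi_0$ satisfy $F_i(x_{i+1})-F_i(y)\ge s_k|x_{i+1}-y|$. Then*

$$\sum_{l=k+1}^i\delta_l(s_l-s_k)\le\sum_{l=k+1}^i(\varepsilon_{l-1}-\varepsilon_l)\big(\varphi_1(y)-\varphi_1(x_l)\big).$$

*Proof.* Put $G_l=F_l(x_{l+1})-F_l(y)$. By (2.2),

$$G_l+s_l\delta_l\le G_{l-1}+(\varepsilon_{l-1}-\varepsilon_l)\big(\varphi_1(y)-\varphi_1(x_l)\big).$$

Sum over $k<l\le i$. By (2.1) and the assumption on $y$, we have $G_k\le s_k|x_{k+1}-y|\le s_k\sum_{l=k+1}^i\delta_l+G_i$. The claim follows. ∎

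## 3. Slow control: minimization of $\Phi_1$ over $\operatorname{argmin}\Phi_0$

In this section $N=1$ and $\sum\varepsilon_n=\infty$.

### 3.1. Three conditions on the control. Main results

For $0\le m\le n$, put

$$L(m,n)=\sum_{k=m}^n\varepsilon_k,\qquad B(m,n)=(n-m+1)\varepsilon_n\le L(m,n),\qquad\sigma_n=L(0,n).$$

Each of the following conditions is to hold along every sequence of pairs $(m,n)$ for which $L\to\infty$:

$$(C_1)\quad B\to\infty,\qquad\qquad(C_2)\quad B/\sqrt L\to\infty,\qquad\qquad(C_3)\quad B/L\to1 .$$

Clearly $(C_3)\Rightarrow(C_2)\Rightarrow(C_1)$, and each condition passes to the tails of $(\varepsilon_n)$. We call the control *doubling* if $\varepsilon_n\le C\varepsilon_{2n}$ for some $C$ and all $n$.

**Lemma 3.1.** *Condition $(C_3)$ is equivalent to $\sigma_n\sim n\varepsilon_n$. For a doubling control, $(C_1)$ is equivalent to $n\varepsilon_n\to\infty$, and $(C_2)$ to $n\varepsilon_n/\sqrt{\sigma_n}\to\infty$.*

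*Proof.* The direct implications follow by taking $m=0$. The ratio $L/B$ is the mean of $\varepsilon_k/\varepsilon_n$ over $[m,n]$, so it is largest for $m=0$. This proves the first claim. For a doubling control, either $m\ge n/2$ and $L\le CB$, or $m<n/2$, in which case $B\ge n\varepsilon_n/2$ and $L\le\sigma_n$. This proves the other two. ∎

By Karamata's theorem [4], $(C_3)$ says that $(\varepsilon_n)$ is slowly varying, that is, $\varepsilon_{2n}/\varepsilon_n\to1$. The lemma gives the following table.

| $\varepsilon_n$ for large $n$ | $(C_1)$ | $(C_2)$ | $(C_3)$ |
|---|---|---|---|
| $1/\log n$ | yes | yes | yes |
| $n^{-\delta}$, $0<\delta<1$ | yes | yes | no |
| $(\log n)^\gamma/n$, $\gamma\ge-1$ | iff $\gamma>0$ | iff $\gamma>1$ | no |

**Theorem 3.2.** *Assume $(H_\Phi)$, $(H_\varepsilon)$, $(H_\lambda)$, $(H_\eta)$ and $\sum\varepsilon_n=\infty$. Let $(x_n)$ be generated by $(A_1)$.*

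(i) *If $(C_1)$ holds and $(x_n)$ is bounded, then every weak cluster point lies in $S_1$, and $\Phi_1(x_n)\to\min_{S_0}\Phi_1$.*

(ii) *If $(C_2)$ holds, then every weak cluster point lies in $S_1$, and $\Phi_1(x_n)\to\min_{S_0}\Phi_1$ along every bounded subsequence.*

(iii) *If $(C_3)$ holds, then $\limsup\Phi_1(x_n)\le\min_{S_0}\Phi_1$.*

*If $(x_n)$ is not exact, the assertions on the values $\Phi_1(x_n)$ assume in addition that $\Phi_1$ is uniformly continuous: on bounded sets in* (i) *and* (ii), *and on $H$ in* (iii).

**Theorem 3.3.** *Let $(\varepsilon_n)$ and $(\lambda_n)$ satisfy $(H_\varepsilon)$, $(H_\lambda)$ and $\sum\varepsilon_n=\infty$. In each case below, there are Lipschitz functions $\Phi_0,\Phi_1$ on a separable Hilbert space, satisfying $(H_\Phi)$ with $S_1=\{0\}$, whose exact sequence from $x_0=0$ behaves as stated.*

(i) *If $(C_1)$ fails, then $(x_n)$ is bounded and has a weak cluster point outside $S_1$. Moreover $\Phi_1$ can be taken coercive.*

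(ii) *If $(C_2)$ fails, then $(x_n)$ has a weak cluster point outside $S_1$.*

(iii) *If $(C_3)$ fails, then $\limsup\Phi_1(x_n)>\min_{S_0}\Phi_1$.*

**Remark 3.1.** Suppose that $\Phi_1$ is coercive. By (2.3), an exact sequence moves away from $z$ only when $\varphi_1(x_{k+1})<0$, so it is bounded; compare [7, Proposition 3.2]. By Proposition 2.1(ii), so is every inexact sequence. Thus $(C_1)$ is necessary and sufficient for weak convergence to the solution on all uniquely solvable problems with $\Phi_1$ coercive.

**Remark 3.2.** We claim no lower bound in Theorem 3.2(iii). Along an unbounded minimizing sequence for $\Phi_0$, the values of $\Phi_1$ can stay below $\min_{S_0}\Phi_1$ by a fixed amount; see [9].

### 3.2. Sufficiency of the conditions

*Proof of Theorem 3.2.* It suffices to treat exact sequences. Indeed, by Proposition 2.1(ii), the sequences $(x_n^m)$ approximate the tails of $(x_n)$ uniformly as $m\to\infty$. So each weak cluster point of $(x_n)$ is a norm limit of weak cluster points of exact sequences, and $S_1$ is closed. The assertions on values carry over by uniform continuity.

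Let $(x_n)$ be exact. By Proposition 2.1(i) and weak lower semicontinuity,

$$[\varphi_1(x_n)]_-\to0\quad\text{along every bounded subsequence.}\tag{3.1}$$

In (i) and (ii) it is therefore enough to prove $\limsup\varphi_1(x_n)\le0$ along bounded subsequences. We shall use

$$E_n\ge\varepsilon_n\varphi_1(x_{n+1}),\qquad\Delta_l=(\varepsilon_{l-1}-\varepsilon_l)[\varphi_1(x_l)]_- .$$

**Proof of (i) and (iii).** Put $\gamma_m=\sup_{l\ge m}[\varphi_1(x_l)]_-\le M$. By (2.4), $E_n\le E_k+\gamma_m(\varepsilon_k-\varepsilon_n)$ for $m\le k\le n$. Multiply by $\lambda_k$, sum over $k$ and use (2.3). With $L=L(m,n)$ and $B=B(m,n)$, we obtain

$$\varphi_1(x_{n+1})\le\frac{|x_m-z|^2+2\overline\lambda\gamma_m(L-B)}{2\underline\lambda B}.\tag{3.2}$$

Taking $m=0$ proves (iii).

For (i), let $|x_k-z|\le D$ for all $k$. Then $\gamma_m\to0$ by (3.1). By $(C_1)$, the quantity $\beta(A)=\inf\{B(m,n):L(m,n)\ge A\}$ tends to $\infty$ with $A$. Fix $A$ large. For large $n$, let $m$ be the largest index with $L(m,n)\ge A$. Then $L\le A+\varepsilon_0$, and $m\to\infty$ as $n\to\infty$. So (3.2) gives

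$$\limsup\varphi_1(x_n)\le D^2/(2\underline\lambda\beta(A)).$$

Now let $A\to\infty$.

**Proof of (ii).** Suppose that there are $D\ge1$, $\kappa>0$ and infinitely many $n$ with

$$|x_{n+1}-z|\le D,\qquad\varphi_1(x_{n+1})\ge\kappa .$$

We consider only such $n$, so that $E_n\ge\kappa\varepsilon_n$. Put $c=\kappa/(2D)$ and $\omega=\underline\lambda c^2/(128M)$.

By $(C_2)$ and $L\ge B$, there is $b>0$ such that $L\le\omega B^2$ whenever $B\ge b$. Apply this to the pair $(n-2\ell+1,n)$, for which $L\ge\ell\varepsilon_{n-\ell}$. We find

$$\varepsilon_{n-\ell}\le4\omega\ell\varepsilon_n^2\qquad\text{whenever }b/\varepsilon_n\le\ell\le n/2 .\tag{3.3}$$

Put $\ell_j=2^j\lceil b/\varepsilon_n\rceil$ and $I_j=\{n-\ell_j,\dots,n\}$. Let $J$ be the largest index with $\ell_J\le n/2$. Since $n\varepsilon_n\to\infty$, for large $n$ we have $J\ge1$ and $\ell_J>n/4$.

*Step 1: $s_k\ge c\varepsilon_n$ on $I_1$ for large $n$.* The quantity $\rho_l=[\varphi_1(x_l)]_-/\max(1,|x_l-z|)$ tends to $0$, because its numerator is bounded and (3.1) holds. By (3.3), $\varepsilon_k\le8\omega(b+\varepsilon_0)\varepsilon_n$ on $I_1$. Hence (2.5) gives, for $k\in I_1$ and $n$ large,

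$$s_k\ge2c\varepsilon_n-8\omega(b+\varepsilon_0)\varepsilon_n\sup_{l\ge n/2}\rho_l\ge c\varepsilon_n .$$

*Step 2: $s_k\ge c\varepsilon_n/2$ on $I_J$.* For $0\le j\le J$, put

$$a_j=\min\Big(c\varepsilon_n,\min_{k\in I_j}s_k\Big),\qquad g_j=\min\Big(0,\min_{k\in I_j}\varphi_1(x_{k+1})\Big).$$

Both are nonincreasing in $j$. Moreover $a_1=c\varepsilon_n$ and $-M\le g_j\le0$. We claim that if $1\le j<J$ and $a_j\ge c\varepsilon_n/2$, then

$$a_j-a_{j+1}\le\frac{32\,\omega\,\varepsilon_n}{\underline\lambda c}\,(g_{j-1}-g_{j+1}).\tag{3.4}$$

We may assume $a_{j+1}<a_j$. Then $a_{j+1}=s_k$ for some $k\in I_{j+1}\setminus I_j$. Choose $i\in I_{j-1}$ and $y$ as follows.

- If $g_{j-1}<0$, take $i$ with $\varphi_1(x_{i+1})=g_{j-1}$, and take $y=x_{i+1}$.
- If $g_{j-1}=0$, take $i=n$ and $y=z$. Here $s_k|x_{n+1}-z|\le c\varepsilon_nD\le E_n$.

In both cases $\varphi_1(y)=g_{j-1}$, and Lemma 2.3 applies.

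All the terms on the left side of that lemma are nonnegative, since $s_k$ is minimal on $I_{j+1}$. The indices $l$ with $n-\ell_j\le l\le n-\ell_{j-1}$ occur in the sum. There are at least $\ell_{j-1}$ of them, and they satisfy $s_l\ge a_j$ and $\delta_l\ge\underline\lambda a_j$. The right side is at most $\varepsilon_k(g_{j-1}-g_{j+1})$. By (3.3),

$$\ell_{j-1}\,\underline\lambda\,a_j(a_j-a_{j+1})\le4\omega\,\ell_{j+1}\,\varepsilon_n^2\,(g_{j-1}-g_{j+1}).$$

Since $\ell_{j+1}=4\ell_{j-1}$ and $a_j\ge c\varepsilon_n/2$, this proves (3.4).

The sum over $j$ of the differences $g_{j-1}-g_{j+1}$ is at most $2M$. By induction on $j$, (3.4) therefore gives, for all $j\le J$,

$$a_j\ge c\varepsilon_n-\frac{64M\omega\varepsilon_n}{\underline\lambda c}=\frac{c\varepsilon_n}2 .$$

*Step 3: conclusion.* By (2.4) and Step 2,

$$E_k\ge\tfrac14\underline\lambda c^2\varepsilon_n^2(n-k)-M\varepsilon_k\qquad(k\in I_J).$$

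For all other $k$ we have $E_k\ge-M\varepsilon_k$. Summing (2.3) over $0\le k\le n$ yields

$$\tfrac18\underline\lambda^2c^2\varepsilon_n^2\ell_J^2\le\tfrac12|x_0-z|^2+M\overline\lambda\sigma_n .$$

Since $\ell_J>n/4$, we get $(n\varepsilon_n)^2=O(\sigma_n)$ for infinitely many $n$. This contradicts $(C_2)$ with $m=0$. ∎

**Remark 3.3.** Theorem 3.2 also holds for error-free proximal-gradient steps. Let $F_k=h_k+\psi_k$, where $\psi_k$ is closed convex and $h_k$ is convex with a $(1/\lambda_k)$-Lipschitz gradient, and let

$$x_{k+1}=\operatorname{prox}_{\lambda_k\psi_k}\big(x_k-\lambda_k\nabla h_k(x_k)\big).$$

Put $w_k=v_k-\nabla h_k(x_k)+\nabla h_k(x_{k+1})\in\partial F_k(x_{k+1})$, and redefine $s_k=|w_k|$. Then (2.1) is clear and (2.3) is the usual proximal-gradient inequality. We have $\lambda_ks_k\le\delta_k$ because $I-\lambda_k\nabla h_k$ is nonexpansive. As in [16], the smoothness of $h_k$ gives

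$$F_k(x_k)-E_k\ge\lambda_k\langle w_k,v_k\rangle+\tfrac12\lambda_k|v_k-w_k|^2=\tfrac12\lambda_k\big(|v_k|^2+|w_k|^2\big)\ge s_k\delta_k .$$

So (2.1)–(2.3) hold, and these are the only properties of exact sequences used above.

### 3.3. Necessity of the conditions

*Proof of Theorem 3.3.* Put $t_n=\sum_{k<n}\lambda_k$ and $\tau_n=\sum_{k<n}\lambda_k\varepsilon_k$.

In each example we first run the exact algorithm from $0$ with a Lipschitz convex function $\Psi$ in place of $\Phi_1$. This function is not bounded below, but we show that $\Psi(x_k)\ge-M$ for some $M>0$ and all $k$. We then set $\Phi_1=\max(\Psi,-M)$. Since $\Phi_1\ge\Psi$ with equality at every $x_k$, the proximal steps are unchanged. In both examples $0\in S_0$, $\Psi(0)=0$ and $\Psi>0$ on $S_0\setminus\{0\}$, so that $S_1=\{0\}$.

**Proof of (i) and (ii).** There are pairs $(m_j,n_j)$ whose quantities $L_j,B_j$ satisfy $L_j\to\infty$ and $B_j=O(\sqrt{L_j})$. In case (i) we may take $B_j$ bounded. Define

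$$a_j=2\varepsilon_{n_j},\qquad R_j=3+2a_j(t_{n_j+1}-t_{m_j}),\qquad b_j=\frac{R_j}{\tau_{n_j+1}-\tau_{m_j}} .$$

Then $n_j\to\infty$, $R_j\le3+4\overline\lambda B_j$, $b_j\to0$ and $K:=\sup_jb_jR_j<\infty$. Choose integers $r_j$ with $\underline\lambda a_j(r_j-n_j-1)\ge2R_j$. Passing to a subsequence, indexed by $j\ge1$, and setting $r_0=0$, we may assume

$$n_j>r_{j-1},\qquad2\overline\lambda a_j\le2^{-j},\qquad b_j\max(1,\tau_{r_{j-1}})\le2^{-j}.$$

On $H=\mathbb R\times\ell^2$, define the Lipschitz convex functions

$$\Phi_0(y,u)=\sum_ja_j\big([u_j]_++[u_j-\min(y,1)]_+\big),\qquad\Psi(y,u)=|y|-\sum_jb_j\min(u_j,R_j).$$

Here $S_0=\{u_j\le\min(0,y)\text{ for all }j\}$, and on this set $\Psi=|y|+\sum b_j|u_j|$.

Write $x_k=(y_k,(u_{j,k})_j)$. Projection onto the box $\{0\le y\le1,\ 0\le u_j\le R_j\}$ increases neither $\Phi_0$, nor $\Psi$, nor the distance to a point of the box. Hence all iterates lie in the box. One-sided derivatives of the proximal objective in each coordinate give

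$$\min\big(R_j,\ u_{j,k}+\lambda_k(b_j\varepsilon_k-2a_j)\big)\le u_{j,k+1}\le\big[u_{j,k}+\lambda_k(b_j\varepsilon_k-a_j)\big]_+,\tag{3.5}$$

$$y_{k+1}\ge\min\big(1,\ y_k+\lambda_k(a_j-\varepsilon_k)\big)\qquad\text{whenever }u_{j,k+1}>1.\tag{3.6}$$

The upper bound in (3.5) gives $u_{j,k}\le b_j\tau_k$ for all $k$. For $k>n_j$ it gives $u_{j,k+1}\le[u_{j,k}-\lambda_ka_j/2]_+$, so $u_{j,k}=0$ for $k\ge r_j$. Consequently, for $r_{j-1}<k\le r_j$,

$$u_{i,k}=0\quad(i<j),\qquad0\le u_{i,k}\le2^{-i}\quad(i>j).\tag{3.7}$$

It follows that $\Psi(x_k)\ge-K-1$ for all $k$. In case (i), it also follows that $(x_k)$ is bounded.

By the lower bound in (3.5), $u_{j,k}$ decreases by at most $2a_j\lambda_k\le1/2$ at step $k$. We claim that $u_{j,n_j+1}\ge3$. If $u_{j,k}=R_j$ for some $m_j<k\le n_j+1$, this follows from the definition of $R_j$. Otherwise, summing the lower bound gives

$$u_{j,n_j+1}\ge b_j(\tau_{n_j+1}-\tau_{m_j})-2a_j(t_{n_j+1}-t_{m_j})=3 .$$

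Let $k_j\le r_j$ be the first index after $n_j+1$ with $u_{j,k_j}\le2$. Then $u_{j,k}>1$ for $n_j<k\le k_j$, and $2a_j(t_{k_j}-t_{n_j+1})\ge1$. Since $a_j-\varepsilon_k\ge a_j/2$ for $k>n_j$, inequality (3.6) gives $y_{k_j}\ge1/4$.

By (3.7), the $\ell^2$ component of $x_{k_j}$ is bounded, and each of its coordinates vanishes for large $j$. So it tends weakly to $0$. Thus $(x_k)$ has a weak cluster point $(\bar y,0)$ with $\bar y\ge1/4$, which is not in $S_1$.

In case (i) we may use instead $\Phi_1(x)=\max(\Psi(x),|x|-M')$ with $M'=K+1+\sup_k|x_k|$. This function is coercive and agrees with $\Psi$ at every $x_k$.

**Proof of (iii).** We have $\tau_n-t_n\varepsilon_n\ge\underline\lambda(\sigma_n-B(0,n))$ and $\tau_n\le\overline\lambda\sigma_n$. By Lemma 3.1, there is $\gamma\in(0,1/2)$ such that

$$t_n\varepsilon_n\le(1-2\gamma)\tau_n\qquad\text{for infinitely many }n .$$

Fix such an $n$ with $\gamma\tau_n\ge12\overline\lambda\varepsilon_0$. Put $c=\tau_n^{-1/2}$ and $a=(1+\gamma/2)c\varepsilon_n$. Run the algorithm on $\mathbb R^2$ from $0$ with

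$$f(y,u)=a[u-y]_+,\qquad\psi(y,u)=c\big(|y|-(1-\gamma)u\big).$$

The optimality conditions read

$$u_{k+1}=u_k+\lambda_k\big((1-\gamma)c\varepsilon_k-a\theta_k\big),\qquad y_{k+1}=y_k+\lambda_k(a\theta_k-c\varepsilon_k\xi_k).$$

Here $\theta_k\in[0,1]$ equals $1$ if $u_{k+1}>y_{k+1}$, and $\xi_k\in[-1,1]$ equals $-1$ if $y_{k+1}<0$. By induction, $y_k\ge0$ and $u_k\le c\tau_k$. Moreover,

$$u_n\ge(1-\gamma)c\tau_n-at_n\ge\gamma c\tau_n/2 .$$

Suppose that $k\ge n$ and $u_{k+1}>y_{k+1}$. The formulas above show that, at step $k$:

- $u$ does not increase;
- $u-y$ decreases by at least $2\gamma c\varepsilon_n\lambda_k$;
- $u+3y$ does not decrease.

So there is a first index $r\ge n$ with $u_r\le y_r$, and $u_k\le y_k$ for all $k\ge r$. At any step, $u+3y$ decreases by at most $3\overline\lambda\varepsilon_0c$. Therefore

$$4y_r\ge u_r+3y_r\ge\gamma c\tau_n/2-3\overline\lambda\varepsilon_0c\ge\gamma c\tau_n/4 .$$

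Since $\psi\ge\gamma c|y|$ on $\{u\le y\}$, we obtain

$$\psi(y_k,u_k)\ge-\min(1,\tau_k/\tau_n)\ \ (k<r),\qquad\psi(y_k,u_k)\ge0\ \ (k\ge r),\qquad\psi(y_r,u_r)\ge\gamma^2/16 .\tag{3.8}$$

Now choose admissible indices $n_j$ recursively, with associated $f_j,\psi_j,r_j$, so that $\tau_{n_j}\ge4^j\max(1,\tau_{r_{j-1}})$, where $r_0=0$. On $H=\ell^2(\mathbb R^2)$, let $\Phi_0$ and $\Psi$ be the sums of the $f_j$ and of the $\psi_j$, with $f_j$ and $\psi_j$ acting on the $j$th pair of coordinates. Both functions are Lipschitz, $\Psi>0$ on $S_0\setminus\{0\}$, and the pairs evolve independently.

For $r_{j-1}<k\le r_j$, (3.8) shows that the pairs $i<j$ contribute nonnegative terms to $\Psi(x_k)$. The pair $j$ contributes at least $-1$, and each pair $i>j$ at least $-4^{-i}$. Hence $\Psi(x_k)\ge-2$ for all $k$, and $\Psi(x_{r_j})\ge\gamma^2/16-4^{-j}$. ∎

The first example needs infinitely many dimensions, as the next result shows.

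**Proposition 3.4.** *If $H$ is finite dimensional, then for every slow control either $(x_n)$ is bounded or $|x_n|\to\infty$. In particular, every cluster point of $(x_n)$ lies in $S_1$.*

*Proof.* By Proposition 2.1(ii), we may assume that $(x_n)$ is exact. If it is unbounded, then $|x_{k+1}-z|\to\infty$ along a subsequence on which $|x_{k+1}-z|>|x_k-z|$. On this subsequence $E_k<0$ by (2.3). Hence $\varphi_1(x_{k+1})\le0$ and $\varphi_0(x_{k+1})\le M\varepsilon_0$.

Let $e$ be a cluster point of the corresponding unit vectors $(x_{k+1}-z)/|x_{k+1}-z|$. By convexity and lower semicontinuity, $\varphi_0(z+te)\le0$ and $\varphi_1(z+te)\le0$ for all $t\ge0$. The subgradient inequality at $z+te$, with $t\to\infty$, gives $\langle v_l,e\rangle\le0$ for every $l$. So $\langle x_l,e\rangle$ is nondecreasing. It is unbounded, hence tends to $+\infty$.

The last assertion follows by applying [7, Theorem 3.1] in the bounded case. ∎

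## 4. Algorithm $(A_N)$ and hierarchical minimization

Let $N\ge2$. Put $\mu_n=\varepsilon_n^{q_N}$ and $G_i(\varepsilon)=\sum_{j=0}^i\varepsilon^{q_j}\varphi_j$. We assume

$$(D)\qquad\inf_HG_i(\varepsilon)=o(\varepsilon^{q_N})\quad\text{as }\varepsilon\to0,\qquad1\le i\le N-1 .$$

This follows from the bound $G_i(\varepsilon)\ge-\alpha\varepsilon^p$, with $p>q_N$, assumed in [7, Theorem 4.4]. That theorem also requires $\dim H<\infty$, a bounded sequence, and $\alpha\sum\varepsilon_n^p<\infty$.

**Theorem 4.1.** *Assume $(H_\Phi)$, $(H_\varepsilon)$, $(H_\lambda)$, $(H_\eta)$ and $(D)$. Assume also that $(\varepsilon_n)$ is doubling and $\sum\mu_n=\infty$. Let $(x_n)$ be generated by $(A_N)$.*

(i) *If $(\mu_n)$ satisfies $(C_1)$ and $(x_n)$ is bounded, then every weak cluster point lies in $S_N$, and $\Phi_j(x_n)\to\min_{S_{j-1}}\Phi_j$ for $1\le j\le N$.*

(ii) *If $(\mu_n)$ satisfies $(C_2)$, then every weak cluster point lies in $S_N$, and the same limits hold along every bounded subsequence.*

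(iii) *If $(\mu_n)$ satisfies $(C_3)$, then $\limsup\Phi_j(x_n)\le\min_{S_{j-1}}\Phi_j$ for $1\le j\le N$.*

*For inexact sequences, the assertions on the values of $\Phi_j$ assume uniform continuity of $\Phi_j$ as in Theorem 3.2. Each condition on $(\mu_n)$ is necessary for its conclusion to hold for all problems satisfying $(D)$.*

*Proof.* Necessity follows from Theorem 3.3 by taking $\Phi_1=\dots=\Phi_{N-1}=0$. For sufficiency we may again assume that $(x_n)$ is exact. Write $\sigma_n=\sum_{k\le n}\mu_k$, and choose $C$ with $\mu_k\le C\mu_n$ for $n/2\le k\le n$. By $(D)$, there is $K$ such that

$$E_n\ge-K\mu_n,\qquad E_n\ge\varepsilon_n^{q_j}\big(\varphi_j(x_{n+1})-o(1)\big)\quad(1\le j\le N).\tag{4.1}$$

*Step 1: rescaling.* For $i\le N-1$ and any $c_0,\dots,c_i>0$, we have

$$\inf_H\sum_{j\le i}c_j\varepsilon^{q_j}\varphi_j=o(\varepsilon^{q_N}).\tag{4.2}$$

This is clear for $i=0$. For $i\ge1$, take $a$ so large that $c_j'=c_j-c_ia^{q_j-q_i}>0$ for all $j<i$. The sum then equals $c_ia^{-q_i}G_i(a\varepsilon)+\sum_{j<i}c'_j\varepsilon^{q_j}\varphi_j$, and (4.2) follows by induction.

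On $\operatorname{dom}\Phi_0$ we have

$$\mu_{l-1}F_{l-1}-\mu_lF_l=\int_{\varepsilon_l}^{\varepsilon_{l-1}}\varepsilon^{q_N-1}\sum_{j=0}^N(q_j+q_N)\varepsilon^{q_j}\varphi_j\,d\varepsilon .$$

Apply (4.2) to the terms $j<N$. We obtain $\kappa_l\ge0$ with $\kappa_l\to0$ such that

$$\mu_lF_l(x_l)-\mu_{l-1}F_{l-1}(x_l)\le(\mu_{l-1}^2-\mu_l^2)\,\zeta_l,\qquad\zeta_l:=\kappa_l+[\varphi_N(x_l)]_- .$$

The sequence $(\zeta_l)$ is bounded. Put

$$\gamma_m=\sup_{l\ge m}\zeta_l,\qquad\rho_m=\sup_{l\ge m}\frac{\zeta_l}{\max(1,|x_l-z|)},$$

and let $\gamma$ and $\rho$ be their limits.

The iterates are also proximal iterates of the functions $\mu_kF_k$ with steps $\lambda_k/\mu_k$. The proof of Lemma 2.2 uses only (2.1) and (2.2), so it applies to them. For $m\le k\le n$ and $D\ge\max(1,|x_{n+1}-z|)$, it gives

$$\mu_kE_k\ge\mu_nE_n+\sum_{l=k+1}^n\mu_ls_l\delta_l-(\mu_k^2-\mu_n^2)\gamma_m,\qquad\mu_ks_k\ge\frac{\mu_nE_n}D-\mu_k^2\rho_m .\tag{4.3}$$

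*Step 2: bounds on $E_n/\mu_n$.* Take $m=\lceil n/2\rceil$.

In case (i), put $X=E_n-C^2\mu_n\gamma_m$. If $X\ge0$, then (4.3) gives $E_k\ge X/C$ on $[m,n]$. Summing (2.3) over this range gives $X=O(1/n)=o(\mu_n)$. Hence

$$\limsup E_n/\mu_n\le C^2\gamma .\tag{4.4}$$

In case (ii), consider a subsequence with $|x_{n+1}-z|\le D$, where $D\ge1$. We claim that along it

$$\limsup E_n/\mu_n\le C^2D\rho .\tag{4.5}$$

Otherwise, the second inequality of (4.3) gives $c>0$ such that $s_k\ge c\mu_n$ on $[m,n]$ for infinitely many $n$, with $E_n>0$. The first inequality then gives

$$E_k\ge\underline\lambda c^2\mu_n^2(n-k)/C-\gamma_m\mu_k\qquad(m\le k\le n).$$

Sum (2.3) over $0\le k\le n$, using (4.1) for $k<m$. We get $(n\mu_n)^2=O(\sigma_n)$ for these $n$, which contradicts $(C_2)$.

*Step 3: proof of* (i) *and* (ii). By Step 2, $E_n=O(\mu_n)$ whenever $x_{n+1}$ stays bounded. By (4.1), $\limsup\varphi_j(x_n)\le0$ along bounded subsequences for $j<N$. Starting from Proposition 2.1(i), weak lower semicontinuity places every weak cluster point successively in $S_0,S_1,\dots,S_{N-1}$.

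It follows that $[\varphi_N(x_n)]_-\to0$ along bounded subsequences. Hence $\rho=0$, and in case (i) also $\gamma=0$. Now (4.4), (4.5) and (4.1) give $\limsup\varphi_N(x_n)\le0$ along bounded subsequences. So the weak cluster points lie in $S_N$. The convergence of the values follows from weak lower semicontinuity.

*Step 4: proof of* (iii). Fix $A\ge2$ and take $m=\lfloor n/A\rfloor$. By $(C_3)$,

$$m(\mu_m-\mu_n)\le\sigma_n-(n+1)\mu_n=o(n\mu_n).$$

Hence $\mu_m\sim\mu_n$ and $\sigma_m\sim n\mu_n/A$. Put

$$X=E_n-\gamma_m(\mu_m^2-\mu_n^2)/\mu_n=E_n-o(\mu_n).$$

If $X\ge0$ and $n$ is large, (4.3) gives $E_k\ge X/2$ on $[m,n]$. By (2.3) and (4.1),

$$\tfrac14\underline\lambda nX\le\tfrac12|x_m-z|^2\le\tfrac12|x_0-z|^2+K\overline\lambda\sigma_m .$$

Thus $\limsup E_n/\mu_n\le4K\overline\lambda/(\underline\lambda A)$. Let $A\to\infty$ and apply (4.1). ∎

**Remark 4.1.** For $\varepsilon_n=n^{-\delta}$, Theorem 4.1(ii) applies exactly when $0<\delta<1/q_N$. For $\alpha>0$, the finite dimensional result [7, Theorem 4.4] covers $1/p<\delta\le1/q_N$. We do not know whether the doubling assumption can be removed from Theorem 4.1.
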